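# Why Are Spatial Partition Trees Adaptive to Intrinsic Dimension?

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma, Kpotufe and Dasgupta, building on work of Dasgupta and Freund, showed that random projection trees, PCA trees and 2-means trees shrink their cells at a rate governed by the local covariance dimension of the data. We give a short, self-contained proof, with the same rates and explicit constants. It has three ingredients: (i) one inequality that holds for every median split, (ii) an average of this inequality over a Gaussian direction, which replaces all the concentration and covering arguments previously used for random projections, and (iii) a potential that contracts at every level, which replaces the case analysis over paths in the tree.

## 1 INTRODUCTION

A *spatial partition tree* cuts a data set in two, then cuts each part in two, and so on. Its value for regression, quantization or search depends on how soon the points sharing a cell become close to one another. In $\mathbb{R}^D$, halving their distances can take on the order of $D$ levels. But what if the data in each cell varies mostly along $d \ll D$ directions?

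[DF08] answered this question for a single split of a random projection (RP) tree. [VKD09] extended the answer to principal direction (PD) and 2-means (2M) trees, and to many levels. Their main result, stated in their Propositions 1–5, is roughly this:

> If the cells have covariance dimension $d$, then the expected squared data diameter halves every $O(\kappa)$ levels. Here $\kappa$ is $d$ for RP trees, $k^2$ for PD trees and $\min\{d,k^2\}$ for 2M trees, where $k\le d$ measures how flat the top of the spectrum is. Under a light-tail condition, the last two rates improve to $k$.

Most of the work behind this statement is in the bound for RP trees, which is also needed for 2M trees. The proof in [DF08, DF09] has three steps. It relates the decrease in diameter to the distance between the children's means, shows that their projections are far apart, and returns to $\mathbb{R}^D$ by treating the top $d$ eigendirections separately from the rest. Carrying this out takes Gaussian tail bounds, deviation bounds for quadratic forms, control of the projected median, a union bound over scales, a truncation and a net argument. The outcome is a decrease with constant probability, and hence in expectation.

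We keep this outline but work directly with the expectation, which is what the theorem asserts. The key point is that a median split admits a lower bound in which the median does not appear: the average of $|v\cdot(x-x')|$ over pairs of data points, where $v$ is the split direction. For Gaussian $v$ this quantity has an exact formula for its mean, and none of the tools just listed is needed.

The second difficulty is that the trees alternate between two kinds of split, each of which reduces a different diameter. [VKD09] condition on which kind is in the majority along a path and then iterate the one-step bounds. Since that event depends on later splits, the iteration needs further justification. We avoid it by adding the two squared diameters, with a weight chosen so that the algorithm always reduces the larger summand.

The other ideas are borrowed, although we prove everything we use. The treatment of outliers is from [DF08]. Bounding a second moment by the range times a first moment, and comparing 2-means with the other rules, are from [VKD09]. Lemma 1(a) is the usual least-squares bound for a $\pm1$ regressor, and takes the place of an identity in [DF08].

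Later work has bounded the covariance dimension of manifolds [DK10], adapted the PD bound to approximate eigenvectors [MMW12], and derived search guarantees from quantization rates [RG13]. We are not aware of an earlier simplification of the proof.

We start by fixing definitions. We then prove the five propositions of [VKD09], under their original numbers, and combine them in Theorem 1.

## 2 INTRINSIC DIMENSION

We need only one notion of dimension, due to [DF08]. It is local in that we apply it to each cell separately.

**Definition 1.** *A finite data set whose covariance matrix has eigenvalues $\lambda_1\ge\dots\ge\lambda_D$ has covariance dimension $(d,\epsilon)$ if*
$$\sum_{i>d}\lambda_i\le\epsilon\sum_{i=1}^D\lambda_i .$$

When $\lambda_1>0$, we also put $k \doteq (\lambda_1+\dots+\lambda_d)/\lambda_1$, so that $1\le k\le d$.

## 3 SPATIAL PARTITION TREES

Fix a finite data set $\mathbf X\subset\mathbb{R}^D$, with repeated points counted by multiplicity. We identify a cell with the data it contains. Starting from $\mathbf X$, every cell with at least two distinct points is split into children $A_1,A_2$. Any other cell is a leaf, and is carried unchanged to all deeper levels. The cells at level $l$ form a partition $\mathbf A_l$ of $\mathbf X$. A tree that stops at a minimum cell size agrees with this one down to the level of its first leaf.

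To split $m$ points *at the median* of a function, sort them by its value, breaking ties by any fixed rule. The first $\lceil m/2\rceil$ points form $A_1$ and the rest form $A_2$. The median $t$ is the middle value, or the midpoint of the two middle values. Section 4.2 treats the variant that keeps tied points together.

### 3.1 NOTIONS OF DIAMETER

Let $X,X'$ be independent uniform draws from a cell $A$. We write $\mathbb{E}_A$ for averages over these draws, and reserve $\mathbb{E}$ for the randomness of the algorithm. The maximum and average diameters are given by
$$\Delta^2(A)\doteq\max_{x,x'\in A}\|x-x'\|^2,\qquad \Delta_a^2(A)\doteq\mathbb{E}_A\|X-X'\|^2 .$$
Clearly $\Delta_a\le\Delta$. Expanding the square gives
$$\Delta_a^2(A)=2\,\mathbb{E}_A\|X-\operatorname{mean}(A)\|^2=2\sum_{i=1}^D\lambda_i. \tag{1}$$

For a partition $\mathbf A$, the quantities $\Delta^2(\mathbf A)$ and $\Delta_a^2(\mathbf A)$ are the averages of $\Delta^2$ and $\Delta_a^2$ over its cells, weighted by number of points.

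## 4 THEORETICAL GUARANTEES

When studying a single split $\mathbf A=\{A_1,A_2\}$ of a cell $A$, we translate the data so that $\mathbb{E}_AX=0$. Let $\sigma=-1$ if $X\in A_1$ and $\sigma=+1$ if $X\in A_2$, and define
$$u\doteq\mathbb{E}_A[\sigma X].$$

**Lemma 1.** *(a) Every split satisfies*
$$\Delta_a^2(\mathbf A)\le\Delta_a^2(A)-2\|u\|^2 .$$
*(b) For any vector $v$, the split at the median $t$ of $x\mapsto v\cdot x$ satisfies*
$$v\cdot u\ \ge\ \tfrac23\,\mathbb{E}_A|v\cdot X-t|\ \ge\ \tfrac13\,\mathbb{E}_A|v\cdot(X-X')| .$$

*Proof.* (a) By (1), $\frac12\Delta_a^2(\mathbf A)$ is the mean squared distance from $X$ to the mean of its child cell. Replacing the two means by $-u$ and $u$ cannot lower this, so
$$\tfrac12\Delta_a^2(\mathbf A)\le\mathbb{E}_A\|X-\sigma u\|^2=\tfrac12\Delta_a^2(A)-\|u\|^2 .$$

(b) The mean $\bar\sigma=\mathbb{E}_A\sigma$ is $0$ if $|A|$ is even and $-1/|A|$ if it is odd, so $|\bar\sigma|\le1/3$. Since $X$ is centered and $\sigma(v\cdot X-t)=|v\cdot X-t|$,
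$$v\cdot u=\mathbb{E}_A\big[(\sigma-\bar\sigma)(v\cdot X-t)\big]\ge(1-|\bar\sigma|)\,\mathbb{E}_A|v\cdot X-t| .$$
The second inequality follows from $|v\cdot(X-X')|\le|v\cdot X-t|+|v\cdot X'-t|$. □

### 4.1 IRREGULAR SPLITTING RULES

The three trees share the following procedure, which depends on a constant $c\ge1$. They differ only in the choice of hyperplane.

> **Procedure** `split`$(A)$
>
> **if** $\Delta^2(A)\ge c\,\Delta_a^2(A)$ **then** split *by distance*, at the median of $\|x-\operatorname{mean}(A)\|$
>
> **else** split *by projection*, using a hyperplane $v\cdot x=t$

Throughout, we set
$$\gamma\doteq\frac1{32c}.$$

**Proposition 1.** *If $\Delta^2(A)\ge c\,\Delta_a^2(A)$, then the split by distance satisfies*
$$\Delta^2(\mathbf A)\le\left(\frac12+\frac2c\right)\Delta^2(A).$$

*Proof.* The claim is trivial for $c\le4$, so let $c>4$. Let $r$ be the median of $\|X\|$. At least half the points have norm at least $r$, so $r^2\le2\,\mathbb{E}_A\|X\|^2=\Delta_a^2(A)$. Hence $\Delta^2(A_1)\le4r^2\le(4/c)\Delta^2(A)$. The claim follows because $A_1$ holds at least half the points and $\Delta(A_2)\le\Delta(A)$. □

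#### 4.1.1 RPtree

This rule splits at the median along a uniformly random direction.

**Proposition 2.** *If $\Delta^2(A)\le c\,\Delta_a^2(A)$ and $A$ has covariance dimension $(d,\gamma)$, then the RPtree split satisfies*
$$\mathbb{E}\big[\Delta_a^2(\mathbf A)\big]<(1-\gamma/d)\,\Delta_a^2(A).$$

*Proof.* Rescaling the direction does not change the split, so we may use $g\sim N(0,I_D)$. We bound $\mathbb{E}[g\cdot u]$ from both sides.

For fixed $z$ we have $\mathbb{E}|g\cdot z|=\sqrt{2/\pi}\,\|z\|$, and $\sqrt{2/\pi}>3/4$. Lemma 1(b) and the bound $\|X-X'\|\le\Delta(A)$ therefore give
$$\mathbb{E}[g\cdot u]>\frac14\,\mathbb{E}_A\|X-X'\|\ge\frac{\Delta_a^2(A)}{4\Delta(A)}\ge\frac{\Delta_a(A)}{4\sqrt c}. \tag{2}$$

Let $P$ be the orthogonal projection onto the top $d$ eigenvectors of the covariance matrix, and let $Q=I-P$. For every $g$,
$$g\cdot u=Pg\cdot u+\mathbb{E}_A[\sigma\,g\cdot QX]\le\|Pg\|\,\|u\|+\mathbb{E}_A|g\cdot QX| .$$
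Here $\mathbb{E}\|Pg\|^2=d$, and by (1),
$$\mathbb{E}\,\mathbb{E}_A(g\cdot QX)^2=\sum_{i>d}\lambda_i\le\frac\gamma2\Delta_a^2(A)=\frac{\Delta_a^2(A)}{64c}.$$
Applying Cauchy–Schwarz to each term gives
$$\mathbb{E}[g\cdot u]\le\sqrt{d\,\mathbb{E}\|u\|^2}+\frac{\Delta_a(A)}{8\sqrt c}. \tag{3}$$
Together, (2) and (3) give $2\,\mathbb{E}\|u\|^2>\Delta_a^2(A)/(32cd)$. Now apply Lemma 1(a). □

#### 4.1.2 PDtree

This rule splits at the median along a unit eigenvector $v$ with eigenvalue $\lambda_1$.

**Proposition 3.** *If $\Delta^2(A)\le c\,\Delta_a^2(A)$ and $A$ has covariance dimension $(d,1/2)$, then the PDtree split satisfies*
$$\Delta_a^2(\mathbf A)<(1-\gamma/k^2)\,\Delta_a^2(A).$$
*Suppose also that, for some $c_0\ge1$, the median $t$ satisfies*
$$\mathbb{E}_A(v\cdot X-t)^2\le c_0\big(\mathbb{E}_A|v\cdot X-t|\big)^2. \tag{4}$$
*Then the same bound holds with $c_0k$ in place of $k^2$.*

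In [VKD09], the light-tail condition is imposed at every real $t$ and is printed without the absolute value that its use there calls for. Either reading implies (4).

*Proof.* By (1) and the definition of $k$, we have $2\lambda_1\ge\Delta_a^2(A)/(2k)$. The variable $|v\cdot(X-X')|$ is at most $\Delta(A)$ and has second moment $2\lambda_1$. So Lemma 1(b) gives
$$\|u\|\ge v\cdot u\ge\frac{2\lambda_1}{3\Delta(A)}\ge\frac{\Delta_a(A)}{6k\sqrt c},\qquad\text{and thus}\qquad 2\|u\|^2\ge\frac{\Delta_a^2(A)}{18ck^2}.$$
Under (4), the first inequality of Lemma 1(b) gives instead
$$2\|u\|^2\ge\frac{8}{9c_0}\,\mathbb{E}_A(v\cdot X-t)^2\ge\frac{8\lambda_1}{9c_0}\ge\frac{2\Delta_a^2(A)}{9c_0k}.$$
Both claims now follow from Lemma 1(a). □

#### 4.1.3 2Mtree

This rule finds two centers of minimum 2-means cost and sends each point to the nearer one.

**Proposition 4.** *If $\Delta^2(A)\le c\,\Delta_a^2(A)$ and $A$ has covariance dimension $(d,\gamma)$, then the 2Mtree split satisfies*
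$$\Delta_a^2(\mathbf A)<(1-\gamma/d')\,\Delta_a^2(A)$$
*with $d'=\min\{d,k^2\}$. If (4) holds along a principal direction, we may take $d'=\min\{d,k^2,c_0k\}$.*

*Proof.* By (1), the 2-means cost of any split $\mathbf A$ is $\frac{|A|}2\Delta_a^2(\mathbf A)$. The optimal split therefore does at least as well as the PDtree split and as every outcome of the RPtree split. Apply Propositions 2 and 3. □

#### 4.1.4 Diameter Decrease Over Multiple Levels

Procedure `split` compares $\Delta^2$ with $c\Delta_a^2$ and works on whichever is larger. This suggests keeping track of their sum.

**Proposition 5.** *Let $0<c_1,c_2<1$ and $\kappa\ge1$. Build a tree using* `split`, *with any projection rule. Suppose that at each cell $A$, conditionally on the preceding levels,*

*(i) a split by distance gives $\Delta^2(\mathbf A)\le c_1\Delta^2(A)$;*

*(ii) a split by projection gives $\mathbb{E}[\Delta_a^2(\mathbf A)]\le(1-c_2/\kappa)\,\Delta_a^2(A)$.*

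*Then, with $C=2\ln(2+2c)/\min\{1-c_1,c_2\}$, every level $l$ satisfies*
$$\mathbb{E}\big[\Delta_a^2(\mathbf A_l)\big]\le\mathbb{E}\big[\Delta^2(\mathbf A_l)\big]\le2^{-\lfloor l/(C\kappa)\rfloor}\,\Delta^2(\mathbf X). \tag{5}$$

*Proof.* Put $\eta=\min\{1-c_1,c_2\}/\kappa$ and define, for both cells and partitions,
$$\Phi\doteq\Delta^2+c\,\Delta_a^2 .$$
No split increases either summand. This is clear for the first, and is Lemma 1(a) for the second. By (i) and (ii), the larger summand loses at least an $\eta$ fraction of its value in expectation. Hence
$$\mathbb{E}[\Phi(\mathbf A)]\le(1-\eta/2)\,\Phi(A).$$
This also holds at leaves, where $\Phi=0$. Averaging over the cells of each level and iterating,
$$\mathbb{E}\big[\Delta^2(\mathbf A_l)\big]\le\mathbb{E}[\Phi(\mathbf A_l)]\le(1+c)\,e^{-\eta l/2}\,\Delta^2(\mathbf X).$$
Let $j=\lfloor l/(C\kappa)\rfloor$. If $j\ge1$, the coefficient on the right is at most $(1+c)(2+2c)^{-j}\le2^{-j}$. If $j=0$, the required bound $\Delta^2(\mathbf A_l)\le\Delta^2(\mathbf X)$ is immediate. The first inequality of (5) is just $\Delta_a\le\Delta$. □

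Propositions 1–4 supply the hypotheses, with $c_1=\frac12+\frac2c$ and $c_2=\gamma$. We have $c_1<1$ exactly when $c>4$, so the adaptivity theorem is proved.

**Theorem 1.** *Let $c>4$ and $\kappa\ge1$. Suppose every cell split by projection has covariance dimension $(d,\frac1{32c})$, where $d$ may depend on the cell, and that in each such cell:*

- *for RPtree, $d\le\kappa$;*
- *for PDtree, either $k^2\le\kappa$, or (4) holds and $c_0k\le\kappa$;*
- *for 2Mtree, at least one of the preceding conditions holds.*

*Then (5) holds at every level, with a constant $C$ that depends only on $c$.*

### 4.2 TIES AT THE MEDIAN

[VKD09] write the left child as $\{x: v\cdot x\le t\}$, while their PD calculation treats the children as equal halves. Without ties, their rule is the one we have analyzed. With ties, some convention is necessary. For instance, the points $(0,0),(3,1),(3,-1)$ have principal direction $(1,0)$ and median $3$, so all three would go left. We check here that the result also holds when tied points all go left, provided that PDtree uses the better of the two eigenvectors $\pm v$.

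Only Lemma 1(b) is affected. Let $Y=v\cdot X$. For $\theta\in[-1,1]$, let $\sigma_\theta$ equal $\operatorname{sign}(Y-t)$ when $Y\ne t$ and $\theta$ when $Y=t$. The function $f(\theta)=\mathbb{E}_A[\sigma_\theta Y]$ is affine. It is also nonnegative, being the covariance of $Y$ with a nondecreasing function of $Y$. Since $t$ is a median, some $\theta$ has $\mathbb{E}_A\sigma_\theta=0$, and there $f(\theta)=\mathbb{E}_A|Y-t|$. Thus
$$f(-1)+f(1)\ \ge\ \max\{f(-1),f(1)\}\ \ge\ \mathbb{E}_A|Y-t| .$$

The values $f(-1)$ and $f(1)$ are the left side of Lemma 1(b) for the splits along $v$ and $-v$, respectively. So the lemma holds for at least one sign, which suffices for PDtree.

For RPtree no choice of sign is needed. Since $g$ and $-g$ have the same law, the pairwise bound of Lemma 1(b) holds in expectation with $1/4$ in place of $1/3$. The right side of (2) becomes $\Delta_a(A)/(6\sqrt c)$. Taking $\gamma=1/(72c)$ makes the last term of (3) half of this, and the proof concludes as before.
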